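\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\cM}{\mathcal M}
\newcommand{\rns}{\rho_{\mathtt{NS}}}
\newcommand{\rsns}{\rho_{\mathtt{SNS}}}
\newcommand{\ens}{\eta_{\mathtt{NS}}}
\newcommand{\bE}{\mathbb E}
\newcommand{\bZ}{\mathbb Z}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\begin{document}
\title{Limiting Values of Nonsignalling Multiprover Games under Parallel Repetition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
With three or more provers, the nonsignalling value of a repeated game can converge to a number strictly between $0$ and $1$. We ask which numbers occur. We show that for $m$ provers there is a smallest positive limit, and identify it with the value of a finite linear program over random partitions. It equals $1/3$ for three provers and $1/7$ for four, and it lies between $2/m!$ and $1/(m-1)!$ in general. For games of value below $2/m!$, we obtain a decay rate that depends only on $m$ and the distance to $2/m!$. For three provers, the next possible limit after $1/3$ is $2/5$, and the limits accumulate at $1$.
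\end{abstract}

\section{Introduction}
Parallel repetition is the standard way of reducing the winning probability in a multiprover game. If classical provers cannot win a game with certainty, their chance of winning $n$ copies tends to zero~\cite{Ver96}. The same holds for two nonsignalling provers~\cite{Hol09}, and for any number of them when the queries have full support~\cite{BFS14,ARV16}. Lancien and Winter~\cite{LW16} proved exponential decay whenever the sub-nonsignalling value is below $1$. Tyagi and Watanabe~\cite{TW19} reproved this as a strong converse, using a single-letter value defined by soft information constraints.

For nonsignalling strategies themselves, the strong converse can fail. Holmgren and Yang~\cite{HY19} gave a $3k$-prover game whose value remains $(2/3)^k$ under repetition. They also showed that the value of a game stays bounded away from zero exactly when its sub-nonsignalling value is $1$. In that case the limit is at least $2^{-O(m^2)}$ for $m$ provers; see Holden and Kalai~\cite[Theorem 4.2]{HK20}, who build on~\cite{HY19}. When a strong converse fails, one would like to know the levels at which the probability of success can settle. To our knowledge, this set of levels has not been studied.

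We characterize its smallest positive element $\theta_m$. This is also the largest constant such that every $m$-prover game of smaller nonsignalling value decays exponentially. The results above place $\theta_m$ between $2^{-O(m^2)}$ and $(2/3)^{\lfloor m/3\rfloor}$. We show that it is the value of a linear program in which no game appears, evaluate it for $m=3,4$, and determine it within a factor $\lfloor m/2\rfloor$ for all $m$. In one direction, the provers split at random into groups whose queries look legitimate. In the other, we construct a game in which no strategy asymptotically does better. We also prove a polynomial relation between the nonsignalling and sub-nonsignalling values, and show that the three-prover limits have a second gap, from $1/3$ to $2/5$.

Section~\ref{s:review} recalls the known results that we use, and Section~\ref{s:results} states ours. The proofs occupy Sections~\ref{s:floor}--\ref{s:three}. We close with the questions that remain open.

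{\em Notation.} We write $\cM=\{1,\dots,m\}$, $x_A=(x_i,i\in A)$ and $x=x_\cM$, and often abbreviate $\{i,j\}$ as $ij$. For a nonnegative function $F_B(u_B|x_B)$ and $A\subseteq B$, we denote by $F_{B\to A}$ its sum over $u_{B\setminus A}$ and by $\|F_B\|$ its sum over $u_B$. Both may depend on all of $x_B$. Alphabets are finite, and logarithms are natural unless a base is shown.

\section{Nonsignalling Parallel Repetition Theorem}\label{s:review}
In a game $G=(P,\omega)$, the verifier draws $X\sim P$ and sends $X_i$ to prover $i$, who responds with $U_i$. The provers win if $\omega(X,U)=1$. Let $S$ be the support of $P$, and $S_A$ that of the marginal $P_A$. Without loss of generality, $S_i$ is the whole query alphabet of prover $i$.

A channel $R_\cM(u|x)$, defined on the full product of the query alphabets, is {\em nonsignalling} if each $R_{\cM\to A}$ depends on $x$ only through $x_A$. A subnormalized $R_\cM\ge0$ is {\em sub-nonsignalling} if for each nonempty $A\subsetneq\cM$ there is a channel $Q_A(u_A|x_A)$ with $R_{\cM\to A}\le Q_A$. The maximum winning probabilities over these classes are $\rns(G)\le\rsns(G)$. The game $G^{\wedge n}$ asks the provers to win $n$ independent copies of $G$. We write $\rns(G^n,\Delta)$ and $\rsns(G^n,\Delta)$ for the values when $n\Delta$ wins suffice.

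The single-letter value of~\cite{TW19} is
\[
\ens(G,\delta):=\max\big\{\bE[\omega(\tilde X,\tilde U)]:\ I(\tilde U_A\wedge\tilde X_{A^c}|\tilde X_A)+D(P_{\tilde X}\|P)\le\delta\ \ \forall A\subsetneq\cM\big\}.
\]

\begin{theorem}[{\cite[Theorem 4]{LW16}, \cite[Section IV]{TW19}}]\label{t:known}
For every $m$-prover game $G$ and every $n$:
\begin{enumerate}
\item[(i)] If $\rsns(G)\le1-\nu$ with $0<\nu<1$, then $\rsns(G^{\wedge n})\le\exp\big(-n\nu^2/(5(2^{m+1}-3)^2)\big)$.
\item[(ii)] If $\Delta>\ens(G,\delta)$, then $\rsns(G^n,\Delta)\le\exp(-n\delta)$.
\end{enumerate}
\end{theorem}

At $\delta=0$ the information constraints are hard, but they apply only on $S$. This gives the honest-referee nonsignalling strategies of~\cite{HY19}, for which we use a shorter name.

\begin{definition}[Consistent families]
A {\em consistent family} $W$ on $S$ consists of distributions $W_A(\cdot|x_A)$, for $A\subseteq\cM$ and $x_A\in S_A$, such that $W_{\cM\to A}(\cdot|x)=W_A(\cdot|x_A)$ for all $x\in S$. It is {\em perfect} if $W_\cM$ wins with probability $1$ on every $x\in S$.
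\end{definition}

Thus $\ens(G,0)$ is the best winning probability of a consistent family. It can exceed $\rns(G)$.

\begin{example}[Anticorrelation game~\cite{ARV16}]
Two of three provers, chosen uniformly, receive $1$, and the third receives $0$. The two chosen provers must output different bits. Uniformly random winning responses form a perfect family, yet $\rns(G^{\wedge n})=2/3$ for all $n$~\cite{HY19}.
\end{example}

\section{Limiting Values of Multiprover Games}\label{s:results}
Since $\rns(G^{\wedge n})$ is nonincreasing in $n$, we can define
\[
\rho_\infty(G):=\lim_{n\to\infty}\rns(G^{\wedge n}),\qquad
\Lambda_m:=\{\rho_\infty(G): G\text{ is an $m$-prover game}\}.
\]
By~\cite{Hol09}, $\Lambda_2=\{0,1\}$. We assume $m\ge3$ from now on.

A {\em complex} is a family $K$ of subsets of $\cM$ that contains the singletons and is closed under taking subsets. We write $K|_A=\{B\in K:B\subseteq A\}$. For a partition $\Pi$ of $\cM$, we write $\Pi|_A$ for the induced partition of $A$.

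\begin{definition}[Grouping rules]
A {\em grouping rule} assigns to every complex $K$ a random partition $\Pi_K$ of $\cM$ into members of $K$, such that for each $A$ the law of $\Pi_K|_A$ depends only on $K|_A$. Its {\em value} is the probability that $\Pi_K$ has a single block when $K=2^\cM$. Let $\theta_m$ be the maximum value of a grouping rule.
\end{definition}

This maximum is a finite linear program with integer coefficients, so $\theta_m$ is rational. Our main result is the following.

\begin{theorem}\label{t:floor}
The smallest positive element of $\Lambda_m$ is $\theta_m$. More precisely:
\begin{enumerate}
\item[(i)] For every $m$-prover game $G$, the value $\rns(G^n,\Delta)$ decays exponentially if $\Delta>\ens(G,0)$, and has limit inferior at least $\theta_m$ if $\Delta<\ens(G,0)$. If $\ens(G,0)=1$, then $\rho_\infty(G)\ge\theta_m$.
\item[(ii)] There is an $m$-prover game $G_m$ with $\ens(G_m,0)=1$ and $\rho_\infty(G_m)=\theta_m$.
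\item[(iii)] We have $\theta_3=1/3$, $\theta_4=1/7$, and
\[
\frac{2}{m!}\le\theta_m\le\frac{2\lfloor m/2\rfloor}{m!}.
\]
\end{enumerate}
\end{theorem}

In particular, $\rns(G)<\theta_m$ implies exponential decay. The games $G_m^{\wedge n}$ show that no larger constant has this property. The rate obtained in this way depends on $G$. Below $2/m!$ we can make it uniform.

\begin{theorem}\label{t:uniform}
Let $\beta_m=m^22^{m-1}$. Every $m$-prover game $G$ satisfies
\begin{equation}\label{e:compare}
\rns(G)\ge\frac{2}{m!}\,\rsns(G)^{\beta_m}.
\end{equation}
Consequently, if $\rns(G)\le(1-\nu)\,2/m!$ with $0<\nu\le1$, then
\[
\rns(G^{\wedge n})\le\exp\Big(-\frac{n\nu^2}{5m^416^m}\Big).
\]
\end{theorem}

By Theorem~\ref{t:floor}, the constant $2/m!$ is optimal for $m=3$, and is within a factor $\lfloor m/2\rfloor$ of optimal in general. The closest earlier result is~\cite[Theorem 4.2]{HK20}, which gives $\rns(G)\ge2^{-O(m^2)}$ when $\rsns(G)\ge1-2^{-cm^2}$ for a constant $c$. It improves this to $m^{-3m}$ for strategies that almost never abstain on any query, inside or outside the support.

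Holden and Kalai concluded that one-round proof systems with $O(\sqrt{\log\ell})$ provers on inputs of length $\ell$, negligible completeness error and negligible nonsignalling soundness error decide only languages in PSPACE. With~\eqref{e:compare}, their argument extends to $m=O(\log\ell/\log\log\ell)$. Indeed, $m!$ and $\beta_m$ are then polynomial in $\ell$, and soundness $1/m!$ forces $\rsns\le1-1/(2\beta_m)$. Their algorithm~\cite[Theorem 4.5]{HK20} approximates $\rsns$ within $\epsilon$ in space $\mathrm{poly}(\ell,2^m,1/\epsilon)$, which suffices to detect this.

For three provers, we can see further into the set of limits.

\begin{theorem}\label{t:three}
We have $\Lambda_3\cap[0,2/5]=\{0,1/3,2/5\}$. Moreover, $1-1/k\in\Lambda_3$ for every integer $k\ge2$.
\end{theorem}

\section{Proof of Theorem~\ref{t:floor}}\label{s:floor}
We first turn a grouping rule into a strategy. For the converse, we run a strategy on changed query distributions, one for each complex, and read off a partition from the provers that rarely contradict each other.

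Call $(X_A^n,U_A^n)$ the {\em view} of $A$. All our converse arguments use two immediate properties of a fixed nonsignalling strategy, which hold for any distribution of the queries.
\begin{enumerate}
\item[(V1)] The law of the view of $A$ is determined by the law of $X_A^n$.
\item[(V2)] Given $X_A^n$, the responses $U_A^n$ are independent of everything else sampled by the verifier.
\end{enumerate}

\begin{lemma}\label{l:direct}
For every consistent family $W$ on $S$, there is a nonsignalling strategy $R_\cM$ with $R_\cM(\cdot|x)\ge\theta_mW_\cM(\cdot|x)$ for all $x\in S$.
\end{lemma}
\begin{proof}
For any query $x$, the family $K_x=\{A:x_A\in S_A\}$ is a complex. Draw $\Pi_{K_x}$ from an optimal grouping rule, and let the blocks $B$ respond independently according to $W_B(\cdot|x_B)$. Given the partition, the responses of $A$ have law $\prod_BW_{B\cap A}(\cdot|x_{B\cap A})$, which is determined by $x_A$ and $\Pi_{K_x}|_A$. The law of $\Pi_{K_x}|_A$ is determined by $K_x|_A$, and hence by $x_A$. So the strategy is nonsignalling. For $x\in S$ we have $K_x=2^\cM$, and there is a single block with probability $\theta_m$.
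\end{proof}

We now define $G_m$, using Tseitin's parity constraints~\cite{Tse68} on complete graphs. The verifier draws a uniform set $B\subseteq\cM$ with $|B|\ge3$. It then draws, independently and uniformly, a string $z\in\{0,1\}^B$ of even parity and a map $f:\cM\to B\cup\{*\}$. Prover $i$ receives $(B,f(i))$. If $f(i)\neq*$, it also receives $z_{f(i)}$, and it labels the edges at the vertex $f(i)$ of the complete graph on $B$ with bits whose sum is $z_{f(i)}$ modulo $2$. (We encode responses so that each one represents such a labelling.) Two provers {\em conflict} if they give some edge different labels. The provers win if there is no conflict.

\begin{lemma}\label{l:perfect}
The game $G_m$ has a perfect family.
\end{lemma}
\begin{proof}
Let the provers read their responses from a uniformly random labelling of all edges with vertex sums $z$. Fix $A$ and put $C=f(A)\setminus\{*\}$. Take any labelling of the edges meeting $C$ that has the correct sums on $C$. The sums still required at the vertices of $B\setminus C$ have even total, since $z$ does. The graph on $B\setminus C$ is connected or empty, so the labelling extends, and by linearity the number of extensions is always the same. Hence the labels of the edges meeting $C$ are uniform subject to the constraints on $C$. This law depends only on $x_A$.
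\end{proof}

\begin{lemma}\label{l:converse}
We have $\rho_\infty(G_m)\le\theta_m$.
\end{lemma}
\begin{proof}
Let $f_B$ be the identity on $B$ and $*$ elsewhere. For a complex $K$, define a query distribution $T^K$ by changing the verifier in one case: when $B\notin K$ and $f=f_B$, the string $z$ is uniform of {\em odd} parity. A proper substring of $z$ is uniform for either parity, so this change affects the marginal on $A$ only if $B\subseteq A$. Thus $T^K_A$ depends only on $K|_A$. Also, $T^K$ has the same pair marginals as $P$, and $T^K=P$ for $K=2^\cM$.

Fix an optimal strategy for $G_m^{\wedge n}$ and run it on $(T^K)^n$. Let $d_{ij}$ be the number of coordinates in which $i$ and $j$ conflict. Put $\gamma=4(m+1)$ and $r=\lfloor\frac14\log_\gamma n\rfloor$. Independently of everything else, draw $\tau$ uniformly from $\{\gamma^{r+1},\dots,\gamma^{2r}\}$, so that $\tau\le\sqrt n$. We claim that the following hold with probability $1-o(1)$:
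\begin{enumerate}
\item[(a)] No $d_{ij}$ lies in $(\tau,\gamma\tau]$.
\item[(b)] For distinct $i,j,l$, if $d_{jl}>\gamma\tau$ then $d_{ij}+d_{il}>2\tau$.
\item[(c)] Every $B\notin K$ with $|B|\ge3$ contains a pair with $d_{ij}>\tau$.
\end{enumerate}

The $r$ possible intervals in (a) are disjoint, so (a) fails with probability at most $\binom m2/r$.

For (b), condition on $\tau$ and the view of $\{j,l\}$. Consider a coordinate in which $j$ and $l$ conflict. If $f(i)=f(j)$ there, then $i$ also labels the disputed edge, and so conflicts with $j$ or $l$. A map with $f(i)=f(j)\ne*$ is never $f_B$, and $T^K_{jl}=P_{jl}$. Hence this event has the same conditional probability as under $P$, namely $1/(|B|+1)\ge1/(m+1)$. By (V2), these events are conditionally independent across coordinates. If $d_{jl}>\gamma\tau$, their number has mean $\mu>4\tau$ and variance at most $\mu$. By Chebyshev's inequality, it is at most $2\tau$ with probability at most $4/\mu<1/\tau$.

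For (c), with probability $1-o(1)$ a linear number of coordinates use the set $B$ and the map $f_B$. Each has a conflict inside $B$, because the vertex sums of any edge labelling have even total. Since $\tau\le\sqrt n$, the claim follows.

By (a) and (b), the relation ``$i=j$ or $d_{ij}\le\tau$'' is an equivalence relation. By (c), its classes of size at least $3$ belong to $K$. Define a random graph $\Gamma_K$ on $\cM$ by joining $i$ and $j$ when $d_{ij}\le\tau$ and $\{i,j\}\in K$. With probability $1-o(1)$, it is a disjoint union of cliques on members of $K$. By (V1), the law of its induced subgraph on $A$ depends only on $K|_A$. For $K=2^\cM$, it is complete whenever the provers win, and so with probability at least $\rho_\infty(G_m)$.

Pass to a subsequence of $n$ along which the laws of all the $\Gamma_K$ converge. The limit laws form a grouping rule of value at least $\rho_\infty(G_m)$.
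\end{proof}

It remains to estimate the linear program.

\begin{lemma}\label{l:lp}
We have $\theta_m\le2\lfloor m/2\rfloor/m!$ and $\theta_4=1/7$.
\end{lemma}
\begin{proof}
Fix an optimal rule. For $A\in K$, let $c(A)$ be the probability that $A$ lies within one block of $\Pi_K$. It does not depend on $K$, since $K|_A=2^A$.

For nonempty $A\subsetneq\cM$, take the complex generated by the sets $A\cup\{j\}$, $j\notin A$. At most one of these sets lies within a block, so $c(A)\ge\sum_{j\notin A}c(A\cup\{j\})$. By downward induction,
\begin{equation}\label{e:chain}
c(A)\ge(m-|A|)!\,\theta_m.
\end{equation}
Next take the complex of all sets of size at most $2$. A partition has at most $\lfloor m/2\rfloor$ blocks of size $2$, so $\binom m2(m-2)!\,\theta_m\le\lfloor m/2\rfloor$. This is the first claim.

Let $m=4$. In the complex generated by all pairs and the triple $123$, at most one of $14,24,34,123$ lies within a block. Then~\eqref{e:chain} gives $7\theta_4\le1$.

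For the reverse inequality, we construct partitions in which each pair of $K$ lies within a block with probability $2/7$, and each larger member of $K$ with probability $1/7$. These probabilities determine the law of $\Pi_K|_A$ for $|A|\le3$, so we obtain a grouping rule. For $K=2^\cM$, give mass $1/7$ to the single block and to each of the three perfect matchings.

Otherwise, let $K$ contain $t$ triples, of which $t_e$ contain the pair $e$. Make each triple a block with probability $1/7$. Each pair $e\in K$ must then be a block with probability $(2-t_e)/7$, and complementary pairs $e,e^c$ can be blocks simultaneously. The total mass needed is at most
\[
\frac17\Big(t+\sum_{\{e,e^c\}}\big(2-\min\{t_e,t_{e^c}\}\big)\Big).
\]
For $t=0,1,2,3,4$ this equals $\frac67,1,\frac67,\frac67,\frac47$, respectively. In all cases, give the remaining mass to the partition into singletons.
\end{proof}

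\paragraph*{Proof of Theorem~\ref{t:floor}}
The constraint functions defining $\ens(G,\delta)$ are lower semicontinuous on a compact set, so $\ens(G,\delta)\downarrow\ens(G,0)$ as $\delta\downarrow0$. The decay in (i) therefore follows from Theorem~\ref{t:known}(ii).

Let $W$ attain $\ens(G,0)$. Its $n$-fold product is a consistent family on $S^n$. It wins at least $n\Delta$ copies with probability $1-o(1)$ if $\Delta<\ens(G,0)$, and it is perfect if $\ens(G,0)=1$. Lemma~\ref{l:direct} gives the rest of (i). Part (ii) follows from (i) and Lemmas~\ref{l:perfect} and~\ref{l:converse}.

A perfect family extended by zero outside the support is sub-nonsignalling, so $\rsns(G_m^{\wedge n})=1$ for all $n$. Inequality~\eqref{e:compare}, which is proved independently in the next section, now gives $\theta_m=\rho_\infty(G_m)\ge2/m!$. Together with Lemma~\ref{l:lp}, this proves (iii). \qed

\section{Proof of Theorem~\ref{t:uniform}}\label{s:uniform}
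The channels $Q_A$ that dominate a sub-nonsignalling strategy need not be compatible with each other. We first trim them until they are, and then complete the result to a nonsignalling strategy. The outline of trimming and then completing is that of~\cite{HK20}. The gain comes from bounding the first step by a change of measure, and from carrying out the second by inclusion--exclusion with factorial weights.

Call nonnegative functions $F_A(u_A|x_A)$, $\emptyset\ne A\subseteq\cM$, defined for all queries, a {\em monotone family} if each $F_i$ is a channel and $F_{B\to A}\le F_A$ whenever $\emptyset\neq A\subseteq B$.

\begin{lemma}\label{l:trim}
If $s=\rsns(G)>0$, there is a monotone family such that $F_\cM$ vanishes wherever $\omega=0$, and $\bE_P\|F_\cM\|\ge s^{m2^{m-1}}$.
\end{lemma}
\begin{proof}
Let $Q_\cM$ be an optimal sub-nonsignalling strategy with its losing entries set to zero, and let $Q_A$, $A\subsetneq\cM$, be its dominating channels. For $i\in C\subseteq\cM$ with $|C|\ge2$, define a function of $(u_{C\setminus i},x_C)$ by
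\[
r_{C,i}=\min\{1,\ Q_{C\setminus i}/Q_{C\to C\setminus i}\},
\]
with $r_{C,i}=1$ if the denominator vanishes. Put
\[
F_A=Q_A\prod_{C\subseteq A,\,|C|\ge2}\ \prod_{j\in C}r_{C,j}.
\]
Then $F_i=Q_i$. Let $i\in A$ and $|A|\ge2$. Discard from $F_A$ all factors with $i\in C$ except $r_{A,i}$, which can only increase it. The remaining factors $r_{C,j}$ do not involve $u_i$, and $r_{A,i}Q_{A\to A\setminus i}\le Q_{A\setminus i}$. Hence $F_{A\to A\setminus i}\le F_{A\setminus i}$, and the family is monotone.

Now change measure to the distribution $\tilde P=PQ_\cM/s$. Domination gives
\[
Q_{\cM\to C\setminus i}\le\min\{Q_{C\setminus i},Q_{C\to C\setminus i}\}=r_{C,i}\,Q_{C\to C\setminus i}.
\]
Thus $r_{C,i}>0$ almost surely under $\tilde P$, and $\bE_{\tilde P}[1/r_{C,i}]\le1/s$. By Jensen's inequality, $\bE_{\tilde P}\log r_{C,i}\ge\log s$. There are $m2^{m-1}-m$ pairs $(C,i)$, so a second use of Jensen's inequality gives
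\[
\bE_P\|F_\cM\|=s\,\bE_{\tilde P}\Big[\prod_{C,i}r_{C,i}\Big]\ge s^{1+m2^{m-1}-m}\ge s^{m2^{m-1}}.\qedhere
\]
\end{proof}

\begin{lemma}\label{l:complete}
For every monotone family, there is a nonsignalling strategy $R_\cM\ge\frac2{m!}\|F_\cM\|^{m-1}F_\cM$.
\end{lemma}
\begin{proof}
Let $H=\prod_{i\in\cM}F_i$. For $A\subseteq B$ with $|B|\ge2$, define
\[
H_{A,B}=\|F_B\|^{|A|-1}F_{B\to A}\prod_{i\in B\setminus A}F_{B\to i}\prod_{i\notin B}F_i,
\]
where the first two factors are omitted if $A=\emptyset$. Note that $H_{A,B}=H_{\emptyset,B}$ when $|A|=1$. With $c_k=2(m-k)!/m!$, set
\[
R_\cM=H+\sum_{|B|\ge2}c_{|B|}\,\kappa_B,\qquad \kappa_B=\sum_{A\subseteq B}(-1)^{|B\setminus A|}H_{A,B}.
\]
For $i\in B\setminus A$, the functions $H_{A,B}$ and $H_{A\cup\{i\},B}$ have the same sum over $u_i$. So $\sum_{u_i}\kappa_B=0$ for $i\in B$. For $i\notin B$, summing over $u_i$ removes $F_i$, the only factor that involves $x_i$. Therefore $R_\cM$ has total mass $1$, and $\sum_{u_i}R_\cM$ does not depend on $x_i$ for any $i$. This implies all the nonsignalling equalities. It remains to prove the lower bound, which includes nonnegativity.

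For $k\ge\max\{2,|A|\}$, let $L_{A,k}=c_k\sum_{B\supseteq A,\,|B|=k}H_{A,B}$. Comparing factor by factor, monotonicity gives $H_{A,B\cup\{j\}}\le H_{A,B}$ and $H_{\emptyset,B}\le H$. Summing the first inequality over $B$ and $j\notin B$, and using $(m-k)c_{k+1}=c_k$ and $\binom m2c_2=1$, we get
\begin{equation}\label{e:decr}
(k+1-|A|)\,L_{A,k+1}\le L_{A,k},\qquad L_{\emptyset,2}\le H.
\end{equation}
Now group the terms of $R_\cM$ by $A$, combining those with $|A|\le1$:
\[
R_\cM=\Big(H-\sum_{k=2}^m(-1)^k(k-1)L_{\emptyset,k}\Big)+\sum_{|A|\ge2}\Big(\sum_{k=|A|}^m(-1)^{k-|A|}L_{A,k}\Big).
\]
By~\eqref{e:decr}, each bracket is an alternating sum of nonincreasing nonnegative terms. For the first bracket, this uses $kL_{\emptyset,k+1}\le L_{\emptyset,k}\le(k-1)L_{\emptyset,k}$. So every bracket is nonnegative, and the one with $A=\cM$ equals $c_m\|F_\cM\|^{m-1}F_\cM$.
\end{proof}

\paragraph*{Proof of Theorem~\ref{t:uniform}}
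We may assume $s=\rsns(G)>0$. The two lemmas give
\[
\rns(G)\ge\frac2{m!}\,\bE_P\big[\|F_\cM\|^m\big]\ge\frac2{m!}\big(\bE_P\|F_\cM\|\big)^m\ge\frac2{m!}\,s^{\beta_m}.
\]
If $\rns(G)\le(1-\nu)2/m!$, then $s\le(1-\nu)^{1/\beta_m}\le1-\nu/\beta_m$. The second claim follows from Theorem~\ref{t:known}(i), since $2^{m+1}\beta_m=m^24^m$. \qed

\section{Proof of Theorem~\ref{t:three}}\label{s:three}
Let $m=3$, and let $\bar S=\{x:x_{ij}\in S_{ij}\text{ for all pairs }ij\}$ be the set of queries that look legitimate to every pair. Call $G$ {\em gluable} if, after renumbering the provers, there are perfect families $W,W'$ on $S$ and a consistent family $V$ on $\bar S$ such that
\[
V_{12}=W_{12},\qquad V_{13}=W'_{13}.
\]
We show that any limit above $1/3$ forces this single-letter property, and that the property already guarantees $2/5$. The first step uses empirical estimates of a strategy, an idea from~\cite{ARV16}.

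\begin{lemma}\label{l:gluable}
If $\rho_\infty(G)>1/3$, then $G$ is gluable.
\end{lemma}
\begin{proof}
Let $T=(1-\lambda)P+\lambda\,\mathrm{unif}(\bar S)$ with $\lambda=n^{-2/3}$. Since $T_{ij}$ is supported on $S_{ij}$, we have $D(T_{ij}^n\|P_{ij}^n)=O(n\lambda^2)=o(1)$. Fix an optimal strategy for $G^{\wedge n}$. By Pinsker's inequality and the nonsignalling condition, the laws of the view of any pair under $P^n$ and $T^n$ differ by $o(1)$ in total variation.

Let $\hat W_A(\cdot|x_A)$ be the empirical distribution of the responses of $A$ over the coordinates in which $A$ receives $x_A$ (uniform if there are none). Suppose the queries follow $P^n$ and $x\in S$, or they follow $T^n$ and $x\in\bar S$. The number of occurrences of $x$ tends to infinity in probability. By (V2), given this number and the view of $A$, these occurrences form a uniformly random subset of the occurrences of $x_A$. Chebyshev's inequality yields
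\begin{equation}\label{e:emp}
\hat W_{\cM\to A}(\cdot|x)-\hat W_A(\cdot|x_A)\to0\quad\text{in probability.}
\end{equation}

Fix $\epsilon>0$. Let $E_{ij}$ be the event that $\hat W_{ij}$ is within $\epsilon$, entrywise on $S_{ij}$, of the $ij$ component of some perfect family. When the provers win, $\hat W_\cM(\cdot|x)$ is supported on winning responses for each $x$ that occurs. So~\eqref{e:emp} and compactness give $\Pr(E_{ij})\ge\rho_\infty(G)-o(1)$ under $P^n$. The event $E_{ij}$ is determined by the view of $ij$, so the same bound holds under $T^n$.

Since $3\rho_\infty(G)>1$, at least two of the three events occur under $T^n$ with probability bounded away from zero. Hence there is a realization in which two of them occur and all the differences in~\eqref{e:emp}, for $x\in\bar S$, are below $\epsilon$. Letting $\epsilon\to0$ and taking a convergent subsequence gives $V$, $W$ and $W'$.
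\end{proof}

\begin{lemma}\label{l:twofifths}
If $G$ is gluable, then $\rho_\infty(G)\ge2/5$.
\end{lemma}
\begin{proof}
Taking products shows that $G^{\wedge n}$ is gluable, so it suffices to prove $\rns(G)\ge2/5$. Given $x$, call a pair $ij$ {\em supported} if $x_{ij}\in S_{ij}$. Choose one of the five columns below uniformly, and let $Z$ be the family heading it. The listed set $B$ responds jointly by $Z_B$, and every other prover $i$ responds independently by $Z_i$.
\[
\begin{array}{l|ccccc}
 & W&W&W'&W'&V\\\hline
x\in S&123&\emptyset&123&\emptyset&23\\
x\in\bar S\setminus S&13&23&12&23&123\\
x\notin\bar S&e&e'&e&e'&e''
\end{array}
\]
In the last row there are at most two supported pairs, and $e,e'$ list them, padded with $\emptyset$. We set $e''=23$ if $23$ is supported, and $e''=\emptyset$ otherwise.

The marginal of each prover is the same in every row. The marginal of a pair $ij$ is the column average of $Z_iZ_j$, plus a term $\frac15(Z_{ij}-Z_iZ_j)$ for each column with $ij\subseteq B$. An unsupported pair receives no such term. In every row, a supported pair receives the terms of $W$ and $W'$ once each, and a supported pair $23$ also receives that of $V$. In the second row this uses $V_{12}=W_{12}$ and $V_{13}=W'_{13}$. So the strategy is nonsignalling. On $S$ it wins in the first and third columns.
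\end{proof}

The bound $2/5$ is attained. Our example uses the known fact that a Popescu--Rohrlich correlation cannot be shared with a third party~\cite{MAG06}.

\begin{lemma}\label{l:example}
There is a three-prover game with $\rho_\infty(G)=2/5$.
\end{lemma}
\begin{proof}
The game has two independent parts, and the provers must pass the tests of both.

In the first part, $x$ is uniform on the $19$ triples in $\{0,1,*\}^3$ that contain a $*$. Prover $1$ outputs bits $b_2,b_3$, and provers $2$ and $3$ output bits $a_2$ and $a_3$. The tests for the pairs $12,13,23$, each imposed only if neither prover of the pair receives $*$, are
\[
b_2\oplus a_2=x_1x_2,\qquad b_3\oplus a_3=x_1x_3,\qquad a_2\oplus a_3=x_2x_3.
\]
In the second part, the query $y\in\{0,1\}^3$ is uniform subject to $y_1=y_3$, and prover $i$ outputs a bit $c_i$. The tests for the same pairs are
\[
c_1\oplus c_2=y_1y_2,\qquad c_1=c_3,\qquad c_2\oplus c_3=y_2y_3.
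\]
Uniformly random winning responses form a perfect family $W$, since each prover's response is uniform and each pair's responses are uniform subject to its own tests. The set $\bar S$ allows every $x$ and still requires $y_1=y_3$. On $\bar S$, let $V$ be uniform subject to all tests except the first-part test of $23$. Its first part consists of two independent two-prover nonsignalling boxes. So $V$ is consistent, with $V_{12}=W_{12}$ and $V_{13}=W_{13}$. Lemma~\ref{l:twofifths} gives $\rho_\infty(G)\ge2/5$.

For the converse, take a nonsignalling strategy that wins $G^{\wedge n}$ with probability $p$. Let $g_{ij}$ be the event that $ij$ passes all its tests in all coordinates, and $h_{ij}\supseteq g_{ij}$ the same event for the second part alone. Add $\frac1{19}\phi(x_1)\phi(x_2)\phi(x_3)$ to the law of $x$, where $\phi(0)=\phi(1)=\frac12$ and $\phi(*)=-1$. The result is a distribution with the same pair marginals, and it gives positive mass to every point of $\{0,1\}^3$. By (V1), we still have $\Pr(g_{ij})\ge p$.

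On $g_{12}\cap g_{23}$, we have $b_2\oplus a_3=x_2$ in every coordinate with $x\in\{0,1\}^3$ and $x_1\ne x_3$. Given the view of $13$, by (V2) each coordinate with $\{x_1,x_3\}=\{0,1\}$ violates this independently with probability bounded away from zero. So $\Pr(g_{12}\cap g_{23})=o(1)$, and symmetrically $\Pr(g_{13}\cap g_{23})=o(1)$. It follows that
\[
\Pr(g_{12}\cap g_{13})\ge2p-\Pr(g_{12}\cup g_{13})\ge3p-1-o(1).
\]
The events $g_{23}$ and $g_{12}\cap g_{13}$ are almost disjoint, and both imply $h_{23}$ since $y_1=y_3$. Thus $\Pr(h_{23})\ge4p-1-o(1)$.

Now change the queries again, making $y_1,y_2,y_3$ independent. The views of $12$ and $23$ keep their laws. On $h_{12}\cap h_{23}$, we have $c_1\oplus c_3=y_2$ whenever $y_1\ne y_3$, and by (V2) this has probability $o(1)$. Therefore $p+(4p-1)\le1+o(1)$, that is, $p\le2/5+o(1)$.
\end{proof}

Our last example is a relative of the odd cycle game~\cite{CHTW04}. Its strategy clusters nearby queries, in the spirit of the local distributions of~\cite{CMM09}.

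\begin{lemma}\label{l:cycle}
For each $k\ge2$, there is a three-prover game with $\rho_\infty(G)=1-1/k$.
\end{lemma}
\begin{proof}
Let $x_i=a+\xi_i\in\bZ_{2k}$, where $a\in\bZ_{2k}$ and $\xi_1,\xi_2,\xi_3\in\{0,1\}$ are independent and uniform. Write $\langle v\rangle$ for the representative of $v\in\bZ_{2k}$ in $(-k,k]$. The responses lie in $\bZ_{4k}$, and the provers win if $u_i-u_j=\langle x_i-x_j\rangle$ for all $i,j$.

{\em Lower bound.} For query strings $x_1^n,x_2^n,x_3^n$, let $e_{ij}=\frac1k\max_t|\langle x_{i,t}-x_{j,t}\rangle|$. These numbers lie in $[0,1]$ and satisfy the triangle inequality. Put $\sigma=e_{12}+e_{13}+e_{23}$. We draw a partition that separates $i$ and $j$ with probability exactly $e_{ij}$.
\begin{itemize}
\item On $S^n$, each $e_{ij}$ is $0$ or $1/k$. Use a single block with probability $1-1/k$, and otherwise group the provers with equal query strings.
\item Off $S^n$, let $w=\max\{0,\sigma-2\}$. Use singletons with probability $w$, each partition $i\,|\,jl$ with probability $(e_{ij}+e_{il}-e_{jl}-w)/2\ge0$, and a single block with the remaining probability $\max\{0,1-\sigma/2\}$.
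\end{itemize}
The blocks respond independently, each uniformly subject to the winning equations among its members. These equations are solvable. A pair in a block has $e_{ij}<1$, so $\langle\cdot\rangle$ is antisymmetric on its differences. A single block occurs only on $S^n$ or when $\sigma<2$. In the latter case, in each coordinate $\langle x_1-x_2\rangle+\langle x_2-x_3\rangle+\langle x_3-x_1\rangle$ is a multiple of $2k$ of absolute value below $2k$, and so is zero.

The responses of $ij$ are therefore independent and uniform with probability $e_{ij}$, and otherwise uniform subject to their own equations. So the strategy is nonsignalling, and it wins with probability at least $1-1/k$.

{\em Upper bound.} Take a nonsignalling strategy that wins $G^{\wedge n}$ with probability $p$. Let $Y_0$ be uniform on $\bZ_{2k}^n$. Let $D_1,\dots,D_k\in\{-1,0,1\}^n$ have independent entries, each distributed as $\xi_1-\xi_2$. Put $\Sigma_t=D_1+\dots+D_t$ and $Y_t=Y_0+\Sigma_t$. Assign $Y_0$ to prover $1$, and $Y_t$, $t\ge1$, to prover $2$ or $3$ according to the parity of $t$. Let $\pi_t$ be the probability that, when $Y_0$ and $Y_t$ are asked, the response to $Y_t$ minus the response to $Y_0$ is $\Sigma_t$ modulo $4k$. It does not depend on the third query.

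Each pair $(Y_t,Y_{t+1})$ has the law of a pair of queries in $G^{\wedge n}$. So $\pi_1\ge p$, and asking $Y_0,Y_t,Y_{t+1}$ together shows that $\pi_{t+1}\ge\pi_t-(1-p)$. Hence $\pi_k\ge1-k(1-p)$. On the other hand, an entry of $\Sigma_k$ equals each of $k$ and $-k$ with probability $4^{-k}$. These two values agree modulo $2k$ and differ modulo $4k$. By (V2), $\pi_k$ is at most the best probability of guessing $\Sigma_k$ from its residue modulo $2k$, which is $(1-4^{-k})^n$. Thus $p\le1-1/k+o(1)$.
\end{proof}

\paragraph*{Proof of Theorem~\ref{t:three}}
Theorem~\ref{t:floor} gives $\Lambda_3\cap[0,1/3]=\{0,1/3\}$. Lemmas~\ref{l:gluable} and~\ref{l:twofifths} exclude the interval $(1/3,2/5)$. Lemmas~\ref{l:example} and~\ref{l:cycle} supply the remaining values. \qed

\section{Discussion}
Theorem~\ref{t:floor} reduces the threshold for nonsignalling parallel repetition to a finite problem for each $m$, but we have solved that problem only for $m\le4$. We do not know whether $m!\,\theta_m$ is unbounded. For $m\ge4$, we also do not know whether the uniform rate of Theorem~\ref{t:uniform} extends from $2/m!$ up to $\theta_m$. Finally, Theorem~\ref{t:three} describes only part of $\Lambda_3$. Its first two positive elements are separated by a gap, and it would be interesting to learn whether such gaps persist or the limits become dense in some interval.

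\begin{thebibliography}{99}
\bibitem{ARV16} R.~Arnon-Friedman, R.~Renner, and T.~Vidick, ``Non-signaling parallel repetition using de Finetti reductions,'' {\em IEEE Trans. Inf. Theory}, vol.~62, 2016. arXiv:1411.1582.
\bibitem{BFS14} H.~Buhrman, S.~Fehr, and C.~Schaffner, ``On the parallel repetition of multi-player games: The no-signaling case,'' in {\em Proc. TQC}, 2014. arXiv:1312.7455.
\bibitem{CMM09} M.~Charikar, K.~Makarychev, and Y.~Makarychev, ``Integrality gaps for Sherali--Adams relaxations,'' in {\em Proc. STOC}, 2009.
\bibitem{CHTW04} R.~Cleve, P.~H{\o}yer, B.~Toner, and J.~Watrous, ``Consequences and limits of nonlocal strategies,'' in {\em Proc. CCC}, 2004.
\bibitem{HK20} D.~Holden and Y.~T. Kalai, ``Non-signaling proofs with $O(\sqrt{\log n})$ provers are in PSPACE,'' in {\em Proc. STOC}, 2020. arXiv:1910.02590.
\bibitem{Hol09} T.~Holenstein, ``Parallel repetition: Simplifications and the no-signaling case,'' {\em Theory of Computing}, vol.~5, pp.~141--172, 2009.
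\bibitem{HY19} J.~Holmgren and L.~Yang, ``The parallel repetition of non-signaling games: Counterexamples and dichotomy,'' in {\em Proc. STOC}, 2019, pp.~185--192. See also ECCC TR18-121.
\bibitem{LW16} C.~Lancien and A.~Winter, ``Parallel repetition and concentration for (sub-)no-signalling games via a flexible constrained de Finetti reduction,'' {\em Chicago J. Theoret. Comput. Sci.}, 2016. arXiv:1506.07002.
\bibitem{MAG06} Ll.~Masanes, A.~Ac\'in, and N.~Gisin, ``General properties of nonsignaling theories,'' {\em Phys. Rev. A}, vol.~73, 012112, 2006.
\bibitem{Tse68} G.~S. Tseitin, ``On the complexity of derivation in propositional calculus,'' in {\em Studies in Constructive Mathematics and Mathematical Logic, Part II}, 1968.
\bibitem{TW19} H.~Tyagi and S.~Watanabe, ``A new proof of nonsignalling multiprover parallel repetition theorem,'' 2019. arXiv:1901.11105.
\bibitem{Ver96} O.~Verbitsky, ``Towards the parallel repetition conjecture,'' {\em Theoret. Comput. Sci.}, vol.~157, pp.~277--282, 1996.
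\end{thebibliography}
\end{document}
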